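# The size–power frontier of jump tests for high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalization and the bootstrap are used to bring the size of a jump test closer to its nominal level $\alpha$. We determine exactly how much power this accuracy costs. The null models are continuous prices whose volatility is Hölder of order $H\le1/2$ in moments and has local stochastic Taylor expansions. Imperfect leverage and delayed feedback from prices are allowed. The alternative adds about $cM^{1/2}$ jumps of size $\kappa M^{-1/2}$, with $\kappa$ bounded, to $M$ returns. Among all tests whose size error is uniformly $O(M^{-A})$, the supremum of the local power that can be guaranteed near constant volatility is
$$\Phi\Big(c\Big\{\sum_{j>3m}\frac{(\mathsf E\kappa^j)^2}{j!}\Big\}^{1/2}-z_\alpha\Big),\qquad m=\Big\lceil\frac{A+1/2}{H}\Big\rceil-1 .$$
Each factor $M^{-H}$ of accuracy therefore costs three moments of the jump size. The frontier is approached by a self-normalization that conditions on local power variations. We also obtain the exact frontier under non-vanishing exogenous moving-average microstructure noise, with power evaluated at Gaussian white noise. Validity then requires no knowledge of the level, autocovariances or law of the noise. On the noise-free classes, the Student-$t$ test of Ma and Chan (2026) has size error at least of order $M^{-1/2}$, and its error does not vanish when $H\le1/4$.

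## 1 Introduction

### 1.1 Motivation

The bipower test of Barndorff-Nielsen and Shephard (2006) rejects too often in finite samples. Dovonon et al. (2019) obtain a second-order refinement with a bias-corrected bootstrap. Ma and Chan (2026) replace the variance estimator by a self-normalizer. Their test is more accurate in simulations and gives up some local power, and they tune it by weighing one effect against the other. They also ask whether self-normalization can handle non-vanishing microstructure noise.

Their trade-off concerns one family of statistics. This paper asks which trade-off is forced on *every* test: once an order of size accuracy is prescribed, what is the largest possible power?

The corresponding frontier for a class of autocorrelation-robust tests was found by Lazarus, Lewis and Stock (2021). To our knowledge, none has been published for jump tests. The theory of Lee and Mykland (2008), Aït-Sahalia and Jacod (2009) and Ma and Feng (2026) is of first order. So is that of the noise-robust tests of Aït-Sahalia, Jacod and Li (2012) and Christensen, Timmermann and Veliyev (2026).

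### 1.2 Background

Let $(B,B')$ be a two-dimensional Brownian motion for a filtration $(\mathcal F_t)$. The field $\mathcal F_0$ may contain any randomness independent of $(B,B')$, such as further volatility factors. Under the null, the log-price is
$$y^*(t)=\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad W=\rho B+(1-\rho^2)^{1/2}B',$$
where $\rho$ is constant and $\mu$ and $\sigma>0$ are progressively measurable. We observe $y_i=y^*(i/M)-y^*((i-1)/M)$ for $i\le M$.

Write $\|\cdot\|_p$ for the $L^p$ norm, $\mathrm{He}_j$ for the Hermite polynomials, $Z$ for a standard normal variable or vector, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $\Pi_j(t)$ be the closed linear span in $L^2$ of the products of a bounded $\mathcal F_t$-measurable variable and at most $j$ increments of $B$ after $t$.

**Assumption 1 (Null models).** Fix $H\in(0,1/2]$ and a sequence $K=(K_p)_{p\ge1}$ of numbers greater than one. The following hold for all integers $j,p\ge1$.

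1. *Leverage and feedback.* We have $|\rho|\le1-1/K_1$. The pair $(\mu_s,\sigma_s)$ is determined by $\mathcal F_{(s-1/K_1)^+}$ and $(B_u)_{u\le s}$.
2. *Roughness.* We have $\|\mu_t\|_p+\|\sigma_t\|_p+\|1/\sigma_t\|_p\le K_p$ and $\|\sigma_s-\sigma_t\|_p\le K_p|s-t|^H$.
3. *Local expansion.* For each $t$ there are progressively measurable processes $\mu^{[j]},\sigma^{[j]}$ with values in $\Pi_{j-1}(t)$ such that
$$\|\mu_s-\mu_s^{[j]}\|_p+\|\sigma_s-\sigma_s^{[j]}\|_p\le K_{j+p}(s-t)^{jH},\qquad 0\le s-t\le1/K_1 .$$

Denote this class by $\mathcal P_H(K)$. Item 3 is automatic when $(\mu,\sigma)$ is $\mathcal F_0$-measurable. The class also contains $\sigma=e^X$ when $X$ is a Gaussian Volterra process driven by $B$ and exogenous factors, with $\|X_s-X_t\|_2\le C|s-t|^H$. To see this, expand $e^{X_s}$ about $\mathsf E(X_s\mid\mathcal F_t)$. This covers log-Ornstein–Uhlenbeck volatility and rough volatility (Gatheral, Jaisson and Rosenbaum, 2018), both with leverage.

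The *size error* of a possibly randomized test $\Psi=(\Psi_M)$ at level $\alpha\in(0,1)$ is
$$\mathrm{Err}_M(K)=\sup_{\mathcal P_H(K)}|\mathsf E\Psi_M-\alpha| .$$
Let $\nu$ denote the effective sample size. Until Section 4, $\nu=M$.

**Assumption 2 (Local alternative).** A null model is augmented by
$$\nu^{-1/2}\sum_q\kappa_q\sigma_{T_q}\mathbb 1(T_q\le t).$$
The $T_q$ form a Poisson process of intensity $c\nu^{1/2}$, where $c>0$. The $\kappa_q$ are i.i.d. copies of a bounded variable $\kappa$ that is not almost surely zero. The times, the marks and the null model are independent.

A sequence of null models in a fixed $\mathcal P_H(K)$ is *nearly Brownian* if $\sup_t\|\sigma_t-1\|_2\to0$. The *guaranteed local power* $\beta(\Psi)$ is the infimum of $\liminf_M\mathsf E\Psi_M$ under Assumption 2, taken over all $K$ and all such sequences.

### 1.3 Review of inference on $\theta$

Let $\theta$ be the sum of squared jumps. Under Assumption 2 it is of order $M^{-1/2}$. Ma and Chan (2026) obtain the same order from finitely many jumps of size $M^{-1/4}$. A simple threshold detects those jumps with probability tending to one, so they give no trade-off. Under Assumption 2, no single return reveals a jump.

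With $\mu_1=\mathsf E|Z|$ and $\sigma_g^2=\pi^2/4+\pi-5$, their recommended statistic is
$$T_{\rm MC}=\frac{\hat\theta}{\sigma_g\hat V},\qquad\hat\theta=\sum_iy_i^2-\mu_1^{-2}\sum_i|y_iy_{i+1}| .$$
Here $\hat V$ is a fixed multiple of the sample standard deviation of $\ell$ multipower variations $Q_1,\dots,Q_\ell$, which differ only in their lags. Returns above a threshold of order $M^{-\varpi}$, with $\varpi<1/2$, are removed from the multipower sums. The test rejects above the upper $\alpha$ quantile $t_{\ell-1,\alpha}$ of Student's law.

Our contributions are (i) a self-normalization that is insensitive to volatility to a prescribed order, (ii) a matching upper bound on the power of all tests with the same accuracy, and (iii) both results under non-vanishing noise.

Several ingredients have precedents. Conditioning on power sums appears in goodness-of-fit testing (Diaconis, Holmes and Shahshahani, 2013). Higher-order insensitivity to nuisance parameters appears in Waterman and Lindsay (1996), and moment-matching lower bounds in Lepski, Nemirovski and Spokoiny (1999). Under noise we use pre-averaging (Jacod et al., 2009) and bracketing by less and more informative experiments (Gloter and Jacod, 2001).

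Section 2 develops the self-normalization, Section 3 derives the frontier, and Section 4 treats noise. Section 5 discusses the scope of the results. All proofs are in the supplement.

## 2 Conditioning on power variations

### 2.1 Failure of Student-$t$ calibration beyond first order

**Theorem 1 (Properties of $T_{\rm MC}$).** Fix $\ell\ge2$ and the order of the multipower variations.

1. (Size) If $1/4<H\le1/2$, then $\liminf_M M^{2H-1/2}\,\mathrm{Err}_M(K)>0$ for some $K$. If $H\le1/4$, then $\liminf_M\mathrm{Err}_M(K)>0$ for some $K$.
2. (Local alternative distribution) Under Assumption 2 with $\sigma\equiv1$ and $\mu\equiv0$, the limit of $T_{\rm MC}$ is noncentral $t_{\ell-1}$ with noncentrality $c\lambda_{\rm MC}$, where
$$\lambda_{\rm MC}=\sigma_g^{-1}\{\mathsf E\kappa^2+2-2\mu_1^{-1}\mathsf E|Z+\kappa|\}.$$

The obstacle is the shape of the return distribution. A volatility movement of size $\delta=\nu^{-H}$ changes the variance of a return and, through leverage, its skewness. To first order it multiplies the Gaussian density by a cubic polynomial. To order $\delta^m$, the polynomial has degree $3m$. Dividing by a scale statistic does not remove these terms.

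### 2.2 Conditional self-normalization

We describe the construction for vectors $x_1,\dots,x_b\in\mathbb R^D$. Only $D=1$ is needed before Section 4.

Fix $d\ge2$. Let $f$ be a polynomial on $\mathbb R^D$ with $\mathsf Ef(Z)^2=1$ that is orthogonal under $\mathrm N(0,I_D)$ to all polynomials of degree at most $d$. Divide each of the $D$ coordinates by its root mean square over the block, and call the results $\bar x_1,\dots,\bar x_b$. With multi-indices $\gamma$, set
$$S=b^{-1/2}\sum_{i=1}^bf(\bar x_i),\qquad\bar T=\Big(\sum_{i=1}^b\bar x_i^{\gamma}\Big)_{1\le|\gamma|\le d}.$$
Let $F(\cdot\mid\bar T)$ be the conditional distribution function of $S$ when the $x_i$ are i.i.d. $\mathrm N(0,I_D)$. Let $\Phi_b$ be the standard normal distribution function conditioned to $[-b,b]$. Define
$$V(x_1,\dots,x_b)=\Phi_b^{-1}\{F(S\mid\bar T)\}.\tag{1}$$
This statistic is bounded and symmetric in $x_1,\dots,x_b$. It is invariant under positive rescaling of each coordinate.

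**Theorem 2 (Conditional self-normalizer).** Let $X_1,\dots,X_b$ be i.i.d. $\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite.

1. (Pivotality to order $d$) For all $b\ge b_0(f)$, $V$ has law $\Phi_b$. For every bounded measurable $h$ and every polynomial $P$ of degree at most $d$ on $\mathbb R^{bD}$,
$$\mathsf E\{h(V)P(X_1,\dots,X_b)\}=\mathsf Eh(V)\,\mathsf EP(X_1,\dots,X_b).$$
2. (Linearization) If $\Sigma=I_D$, then $V-b^{-1/2}\sum_if(X_i)\to0$ in $L^2$ as $b\to\infty$.

## 3 Optimal tests of a given accuracy

### 3.1 The test

Put $X_i=M^{1/2}y_i$, and compute $V_1,\dots,V_N$ from (1) on $N=\lfloor M/b\rfloor$ consecutive blocks. Let $q_{N,\alpha}$ be the upper $\alpha$ quantile of a sum of $N$ independent variables with law $\Phi_b$. The test is
$$\Psi_M^{(d)}=\mathbb 1\Big\{\sum_{j=1}^NV_j>q_{N,\alpha}\ \text{ or }\ \max_i|X_i|>\nu^{1/8}\Big\}.\tag{2}$$
The second condition handles large jumps. The quantities $d$, $f$ and $b\ge b_0(f)$ are fixed as $M\to\infty$. Define
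$$I_d=\sum_{j>d}\frac{(\mathsf E\kappa^j)^2}{j!}.$$

**Theorem 3 (Properties of $\Psi^{(d)}$).** Let $d=3m$, where $m\ge1$ is an integer with $H(m+1)>1/2$.

1. (Validity) For every $K$, $\mathrm{Err}_M(K)=O(\nu^{1/2-H(m+1)})$.
2. (Consistency) Add $a_MJ$ to a null model, where $J$ is a càdlàg process that almost surely jumps in $(0,1)$, and $a_M\nu^{3/8}\to\infty$. Then the rejection probability tends to one.
3. (Local power function) Under Assumption 2, along any sequence in $\mathcal P_H(K)$, the rejection probability tends to $\Phi(c\lambda_b-z_\alpha)$. The constant $\lambda_b$ does not depend on the sequence, and $\lambda_b\to\mathsf Ef(Z+\kappa)$ as $b\to\infty$.
4. (Optimal score) If $f$ is a positive multiple of $\sum_{j=d+1}^{d'}\mathsf E(\kappa^j)\mathrm{He}_j/j!$, then $\mathsf Ef(Z+\kappa)\to I_d^{1/2}$ as $d'\to\infty$.

Item 2 includes fixed jumps and jumps of size $M^{-1/4}$. The optimal score depends on the law of $\kappa$. If that law is unknown, $f=\mathrm{He}_j/\sqrt{j!}$ with even $j>d$ gives $\mathsf Ef(Z+\kappa)=\mathsf E\kappa^j/\sqrt{j!}>0$ in every case.

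### 3.2 The power envelope

The test (2) discards the first $3m$ moments of the jumps. The next theorem shows that this loss cannot be avoided.

**Theorem 4 (Power envelope).** Let $m\ge1$ be an integer. Let $\Psi$ be any test such that, for every $K$,
$$\mathrm{Err}_M(K)=o\big(\min\{1,\nu^{1/2-Hm}\}\big).\tag{3}$$
Then $\beta(\Psi)\le\Phi(cI_{3m}^{1/2}-z_\alpha)$. If $H>1/4$, the same number bounds the upper limit of the power at the single model $\sigma\equiv1$, $\mu\equiv0$.

When $Hm\le1/2$, volatility can imitate the first $3m$ moments of the jumps outright. When $Hm>1/2$, it can imitate only a vanishing fraction of their effect. In that case the proof lets the imitation respond to past prices, in proportion to the running likelihood ratio. Its first-order effect on any test is then a scaled copy of the effect of a full imitation.

**Corollary 1 (Size–power frontier).** Let $A>0$ and $m=\lceil(A+1/2)/H\rceil-1$. Then
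$$\sup\big\{\beta(\Psi):\mathrm{Err}_M(K)=O(\nu^{-A})\text{ for every }K\big\}=\Phi\big(cI_{3m}^{1/2}-z_\alpha\big).$$
If only $\mathrm{Err}_M(K)\to0$ is required, the same formula holds with $m=\lfloor1/(2H)\rfloor$. A test with size error $O(\nu^{-A})$ for every $A$ and $K$ has $\beta(\Psi)\le\alpha$.

### 3.3 Choice of $d$

The frontier is a staircase. For $H=1/2$, accuracy $M^{-1/2}$ costs nothing beyond asymptotic validity. Any improvement on it reduces the information from $I_3$ to at most $I_6$, and at $I_6$ accuracy $M^{-1}$ is already available.

**Table 1.** Squared noncentrality divided by $c^2$, for $H=1/2$ and constant $\kappa$.

| $\kappa$ | $\lambda_{\rm MC}^2$ | $I_3$ (error $M^{-1/2}$) | $I_6$ (error $M^{-1}$) | $I_9$ (error $M^{-3/2}$) |
|---|---|---|---|---|
| 1 | 0.0094 | 0.052 | 0.00023 | $3.0\times10^{-7}$ |
| 2 | 1.46 | 30.9 | 6.04 | 0.444 |
| 3 | 19.9 | 7931 | 6428 | 3343 |

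For jumps of one local standard deviation, the second step removes almost all information. For jumps of two or three, there are tests with size error $O(M^{-1})$ that also have higher local power than $T_{\rm MC}$.

## 4 Extension under microstructure noise

We now observe the returns $\tilde y_i=y_i+\varepsilon_i-\varepsilon_{i-1}$.

**Assumption 3 (Microstructure noise).** We have $\varepsilon_i=\sum_{r=0}^qa_re_{i-r}$ with $q\le K_1$ and $|a_r|\le K_1$. The $e_i$ are i.i.d., centered and $\mathcal F_{(i/M)^+}$-measurable, with $\|e_i\|_p\le K_p$ for all $p$. For each $t$, the field $\mathcal F_t$, the increments of $(B,B')$ after $t$, and $(e_i)_{i>Mt}$ are independent.

In this section, $\mathcal P_H(K)$ includes all such noise, which may be discrete or absent. To define local power, fix $\omega>0$ and put
$$\nu=M^{1/2}/\omega .$$
Nearly Brownian sequences, and the model $\sigma\equiv1$, $\mu\equiv0$, now carry i.i.d. $\mathrm N(0,\omega^2)$ noise.

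Fix $L\ge1$ and let $k=\lfloor LM/\nu\rfloor$. Let $g=(g_1,\dots,g_D)^{\sf T}$ consist of smooth functions with compact support in $(0,1)$ that are orthonormal and have orthogonal derivatives. Define
$$\bar X_i=(M/k)^{1/2}\sum_{j=1}^kg(j/k)\,\tilde y_{i+j},\qquad0\le i\le M-k .$$
Use the test (2) with $X_i=\bar X_{(i-1)k}$ and $N=\lfloor M/(kb)\rfloor$, taking the maximum over all $\bar X_i$. Put
$$\tilde I_d=\sum_{j>d}\frac{2^{1-j}}{j}\,\frac{(\mathsf E\kappa^j)^2}{j!}.$$

**Theorem 5 (Microstructure noise).** In this setting, the following statements hold.

1. (Validity and consistency) Items 1 and 2 of Theorem 3 remain true.
2. (Local power function) Let $d$ be as in Theorem 3. Under Assumption 2, the power tends to a common limit $\Phi(c\lambda_b-z_\alpha)$ along all nearly Brownian sequences. Suitable choices of $(L,g,f,b)$ bring $\lambda_b$ arbitrarily close to $\tilde I_d^{1/2}$.
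3. (Frontier) Theorem 4 and Corollary 1 hold with $\tilde I_{3m}$ in place of $I_{3m}$.

No noise parameter is estimated, because Theorem 2 holds for every $\Sigma$. For $H=1/2$, the size error is $O(M^{-m/4})$.

## 5 Discussion

Corollary 1 and Theorem 5 give the exact cost in local power of every polynomial order of size accuracy. Theorem 5 also answers the question of Ma and Chan about non-vanishing noise in the exogenous case, with a different self-normalizer.

The scope has three limits.

- The least favorable volatilities oscillate on the time scale $1/\nu$ and, when $Hm>1/2$, use delayed feedback. We do not claim the upper bound for narrower classes, such as Itô volatility with uniformly bounded characteristics.
- Volatility jumps, perfect leverage and noise correlated with current returns are excluded.
- The results are asymptotic, with constants that depend on $b$ and $d$. We have not studied the computation of $F(\cdot\mid\bar T)$ or finite-sample performance.

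# Supplementary Material

## S1 Theory and proofs

### S1.1 Preliminaries

We treat both sampling designs together. The noise-free design is the case $k=L=D=1$, $g\equiv1$, $\nu=M$. A *cell* consists of $k$ consecutive returns. Constants $C$ do not depend on $M$ or on the model within its class.

We use three standard facts.

**(F1) Wiener polynomials** (Janson, 1997, applied conditionally on $\mathcal F_t$). For variables with all moments, $\Pi_i(t)\Pi_j(t)\subset\Pi_{i+j}(t)$. Integration against $dB$ raises the degree by at most one. Given $\mathcal F_t$ and finitely many Wiener integrals after $t$, the conditional mean of an element of $\Pi_j(t)$ is a polynomial of degree at most $j$ in those integrals. The $L^4$ and $L^2$ norms of Gaussian polynomials of bounded degree are equivalent, uniformly in the dimension.

**(F2) Prokhorov's theorem** (see Bally and Caramellino, 2016). Standardized sums of i.i.d. vectors with finite nonsingular covariance converge to the normal law in total variation if some partial sum has a density.

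**(F3) Bargmann's isometry** (Bargmann, 1961). Let $\mathbf C$ be a positive definite $k\times k$ matrix. Define the transform of a signed measure $\pi$ with all exponential moments by
$$\hat\pi(z)=\int\exp(z^{\sf T}x-z^{\sf T}\mathbf Cz/2)\,\pi(dx),\qquad z\in\mathbb C^k .$$
Let $\xi$ be circular complex Gaussian with $\mathsf E\xi\bar\xi^{\sf T}=\mathbf C^{-1}$. If $\mathsf E|\hat\pi(\xi)|^2<\infty$, then $\pi$ has a density with respect to $\mathrm N(0,\mathbf C)$, and its squared $L^2$ norm is $\mathsf E|\hat\pi(\xi)|^2$.

For a bounded kernel $R$ on $[0,L]^2$, put
$$\mathcal I(R)=\sum_{j>d}\frac{(\mathsf E\kappa^j)^2}{j!}\,\frac1L\iint R(u,v)^j\,du\,dv .$$
In the noise-free design the relevant kernel is $R\equiv1$, and $\mathcal I(R)=I_d$. Under noise, let $r(u)=e^{-|u|}/2$ and
$$r_L^\pm(u,v)=\sum_{i\in\mathbb Z}\{r(u-v+2iL)\pm r(u+v+2iL)\}.$$
These are the Neumann ($+$) and Dirichlet ($-$) Green functions of $1-d^2/du^2$ on $[0,L]$. For $L\ge1$ they are bounded by 2, and they differ from $r(u-v)$ by at most $C(e^{-u-v}+e^{u+v-2L})$. Since $\int r^j=2^{1-j}/j$ and $\kappa$ is bounded, dominated convergence gives
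$$\mathcal I(r_L^\pm)\to\tilde I_d\qquad(L\to\infty).\tag{S1}$$

### S1.2 The conditional self-normalizer

*Proof of Theorem 2.* Consider the vector of all power sums $\sum_iX_i^\gamma$ with $1\le|\gamma|\le\deg f$. The gradients of these monomials are linearly independent functions. For large $b$, the differential of this polynomial map is therefore onto at some point, and hence almost everywhere. So the vector has a density.

Let $T$ collect its entries with $|\gamma|\le d$. Given $T$, the statistic $S$ is a nonconstant affine function of the other entries. Its conditional law is thus continuous.

When $\Sigma=I_D$, the root mean squares are independent of $(\bar X_i)$, the rescaled sample. Hence $F(\cdot\mid\bar T)$ is also the conditional distribution function of $S$ given $T$. This remains true for every $\Sigma$, because the likelihood ratio is a function of $T$. It follows that $V$ has law $\Phi_b$ and is independent of $T$.

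In $\mathsf E\{h(V)P\}$ we may average $P$ over permutations of $X_1,\dots,X_b$. A symmetric polynomial of degree at most $d$ is a polynomial in the power sums of degree at most $d$, so it is independent of $V$. This proves item 1.

For item 2, put $S_0=b^{-1/2}\sum_if(X_i)$. The root mean squares are $1+O_P(b^{-1/2})$, and
$$\mathsf E\{Z_r\partial_rf(Z)\}=\mathsf E\{(Z_r^2-1)f(Z)\}=0 .$$
Taylor's formula therefore gives $S-S_0\to0$ in probability.

The vector $T$ is an invertible affine function of the normalized sums of the Hermite polynomials of degrees $1,\dots,d$. By (F2), these sums and $S_0$ converge jointly in total variation to independent standard normals. The conditional law of $S_0$ given $T$ thus tends to $\mathrm N(0,1)$ in probability, and so does that of $S$.

Consequently $\sup_x|F(x\mid\bar T)-\Phi(x)|\to0$ and $V-S_0\to0$ in probability. Both $V$ and $S_0$ have bounded fourth moments, which gives convergence in $L^2$. ∎

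### S1.3 Asymptotic properties of the proposed tests

In this subsection, $\delta=\nu^{-H}\ge\nu^{-1/2}$. A random quantity is $O(\delta^r)$ if its $L^p$ norm is at most $C_p\delta^r$ for every $p$.

Consider a block occupying a time interval that starts at $t$ and has length $bk/M$. Stack its vectors as
$$X=\int G(s)\,dy^*(s)+\zeta\in\mathbb R^{bD}.$$
Here $G$ is deterministic and supported on the block, $|G|\le C\nu^{1/2}$, and $\zeta$ is the noise contribution. Also $\int GG^{\sf T}=\bar\Gamma:=I_b\otimes\Gamma$, where $\Gamma\to I_D$.

Take $M$ so large that $bk/M\le1/K_1$ and $\Gamma\ge I_D/2$. Since $g$ has compact support, for large $M$ the noise contributions of the cells are i.i.d. and involve only innovations after $t$. Denote their covariance by $\Omega$, and put $\Sigma=\Gamma+\sigma_t^{-2}\Omega$. Write $\phi_{\mathbf C}$ for the $\mathrm N(0,\mathbf C)$ density.

**Lemma S1 (Expansion of a block).** For each $m\ge0$, the law of $X/\sigma_t$ given $\mathcal F_t$ is within $O(\delta^{m+1})$ of $P\phi_{I_b\otimes\Sigma}$ in total variation. Here $P$ is a polynomial of degree at most $3m$ with $\mathcal F_t$-measurable coefficients.

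For $m=0$ one can take $P=1$. If one jump of Assumption 2 with given time $T$ and mark $\kappa$ is added, the statement for $m=0$ holds with the Gaussian law shifted by $\kappa\nu^{-1/2}G(T)$.

*Proof.* **The price.** Given $\mathcal F_t$ and $B$, the vector $\sigma_t^{-1}\int G\,dy^*$ is Gaussian. Its mean is $\rho Y+a$ and its covariance is $(1-\rho^2)(\bar\Gamma+w)$, where $Y=\int G\,dB$ and
$$a=\rho\int G\Big(\frac{\sigma_s}{\sigma_t}-1\Big)dB_s+\int G\frac{\mu_s}{\sigma_t}\,ds,\qquad w=\int GG^{\sf T}\Big(\frac{\sigma_s^2}{\sigma_t^2}-1\Big)ds .$$
Write
$$\sigma_s-\sigma_t=(\sigma_s^{[2]}-\sigma_t)+(\sigma_s^{[3]}-\sigma_s^{[2]})+\cdots,$$
stopping after $m$ terms. The $r$th term lies in $\Pi_r(t)$ and is $O(\delta^r)$, and the remainder is $O(\delta^{m+1})$. Expand $\mu$ similarly, starting from $\mu^{[1]}$; its integral carries an extra factor $\nu^{-1/2}\le\delta$. By (F1) and the Burkholder and Hölder inequalities,
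$$a=\sum_{r=1}^ma_r+O(\delta^{m+1}),\qquad w=\sum_{r=1}^mw_r+O(\delta^{m+1}),\tag{S2}$$
where $a_r\in\Pi_{r+1}(t)$ and $w_r\in\Pi_r(t)$ are $O(\delta^r)$.

Expand the conditional Gaussian density to order $m$ in $(a,w)$ about zero. The remainder has $L^1$ norm at most $C(|a|+|w|)^{m+1}$. For $|w|\le1/4$ this is Taylor's theorem. For $|w|>1/4$ it holds because the density has norm one.

In this expansion, a derivative in $a$ acts as one spatial derivative, and a derivative in $w$ acts as two. Insert (S2) and discard the terms of order above $m$. Each remaining term has the form
$$Q\,\partial^\gamma\phi_{(1-\rho^2)\bar\Gamma}(x-\rho Y),\qquad Q\in\Pi_q(t),\quad Q=O(\delta^r),\quad r\le m .$$
A factor $a_i$ or $w_i$ contributes at most $i+2\le3i$ to $q+|\gamma|$. Hence $q+|\gamma|\le3r$.

By (F1), $\mathsf E(Q\mid\mathcal F_t,Y)$ is a polynomial in $Y$ of degree at most $q$, and its coefficients are $O(\delta^r)$. Gaussian integration by parts in $Y$ converts it into at most $q$ further spatial derivatives. Given $\mathcal F_t$, the price part therefore has density
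$$\sum_{r=0}^mP_r(\partial)\phi_{\bar\Gamma}+O(\delta^{m+1})\quad\text{in }L^1,\tag{S3}$$
where $P_0=1$, $\deg P_r\le3r$, and the coefficients of $P_r$ are $O(\delta^r)$.

**The noise.** We use an Edgeworth expansion for smooth functions (compare Götze and Hipp, 1978). Summation by parts gives $\zeta/\sigma_t=\sum_{l\le n}c_le_l$ after relabeling, where $n\le C\nu$ and $|c_l|\le C\nu^{-1/2}/\sigma_t$.

Let $\mathsf T_l$ denote convolution with the law of $c_le_l$. Let $\mathsf N_l$ denote convolution with the centered Gaussian law of the same covariance. These operators are commuting contractions of $L^1$. If $\psi$ is a derivative of $\phi_{\bar\Gamma}$, matching Taylor expansions in $c_l$ gives
$$(\mathsf T_l-\mathsf N_l)\psi=\mathsf N_lA_l(\partial)\psi+O(\nu^{-(m+3)/2}).$$
The monomials of $A_l$ have degrees $j\in[3,m+2]$ and coefficients $O(\nu^{-j/2})$. Insert this in the identity
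$$\mathsf T_1\cdots\mathsf T_n\psi=\mathsf N_1\cdots\mathsf N_n\psi+\sum_l\mathsf T_1\cdots\mathsf T_{l-1}\mathsf N_{l+1}\cdots\mathsf N_n(\mathsf T_l-\mathsf N_l)\psi .$$
The remainders sum to $O(\delta^{m+1})$. Apply the same identity to $\mathsf T_1\cdots\mathsf T_{l-1}$ in each new term, and iterate.

After summation over $l$, a monomial of degree $j$ contributes a factor $O(\delta^{j-2})$, and $j\le3(j-2)$. After $m+1$ rounds, the terms that still contain some $\mathsf T_l$ total $O(\delta^{m+1})$. Convolution with the noise therefore preserves the form (S3), with $\bar\Gamma$ replaced by $I_b\otimes\Sigma$. This proves the first claim.

A jump adds $\kappa\nu^{-1/2}G(T)+O(\delta)$ to the conditional mean, which gives the last claim. ∎

*Proof of Theorem 3 and of items 1–2 of Theorem 5.*

**(Validity)** The vectors in the maximum in (2) have bounded moments of every order, and there are at most $M\le C\nu^2$ of them. The maximum thus exceeds $\nu^{1/8}$ with probability $O(\nu^{-A})$ for every $A$. This also holds under Assumption 2.

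By Lemma S1 and Theorem 2, the law of $V_j$ given the past is within $O(\delta^{m+1})$ of a multiple of $\Phi_b$. Comparing total masses shows that the multiple is $1+O(\delta^{m+1})$.

Let $V_j^*$ be independent variables with law $\Phi_b$, independent of the data. Put $h_j(x)=\mathsf P(x+\sum_{l>j}V_l^*>q_{N,\alpha})$. Then
$$\mathsf P\Big(\sum_jV_j>q_{N,\alpha}\Big)-\alpha=\sum_{j=1}^N\mathsf E\Big\{h_j\Big(\sum_{l<j}V_l+V_j\Big)-h_j\Big(\sum_{l<j}V_l+V_j^*\Big)\Big\}.$$
By the Berry–Esseen theorem, $h_j$ oscillates by at most $C(N-j+1)^{-1/2}$ on any interval of length $2b$. The sum is therefore $O(N^{1/2}\delta^{m+1})$. Since $N\sim\nu/(Lb)$, this is the stated bound.

**(Consistency)** Choose $u_0$ with $g(u_0)\ne0$. Take a window that places a given jump $\Delta J$ at a relative position tending to $u_0$. Once this jump is removed, the oscillation of $J$ on the window tends to zero. By summation by parts, $a_MJ$ contributes
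$$(M/k)^{1/2}a_M\{g(u_0)\Delta J+o(1)\}$$
to that window. Its norm eventually exceeds $2\nu^{1/8}$. The null contribution is at most $\nu^{1/8}$ with probability tending to one.

**(Local power function)** In the noise-free design put $h\equiv1$; there $\Sigma=1$. Under noise, along a nearly Brownian sequence, $\Sigma\to I_D+L^{-2}\int g'g'^{\sf T}$ in probability, uniformly over blocks. This limit is diagonal. In that case put
$$h_r(u)=\frac{g_r(u/L)}{\{L+L^{-1}\int(g_r')^2\}^{1/2}},\qquad0\le u\le L .$$
A jump at rescaled time $u$ within a cell shifts its standardized vector by $\kappa h(u)+o(1)$. Define
$$s(x)=\int_0^L\Big[\mathsf E\exp\{\kappa h(u)^{\sf T}x-\kappa^2|h(u)|^2/2\}-1\Big]du .$$
Each cell contains a jump with probability $cL\nu^{-1/2}\{1+o(1)\}$. A block contains two or more jumps with probability $O(1/\nu)$. Since $\delta^{m+1}=o(\nu^{-1/2})$, Lemma S1 gives
$$\mathsf E(V_j\mid\text{past})=c\nu^{-1/2}\,\mathsf E\Big\{V(Z_1,\dots,Z_b)\sum_{i=1}^bs(Z_i)\Big\}+o(\nu^{-1/2})$$
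in $L^1$, uniformly in $j$, where the $Z_i$ are i.i.d. $\mathrm N(0,I_D)$. The conditional variances tend in the same sense to the variance $v_b^2$ of $\Phi_b$.

The martingale central limit theorem now gives the limiting power $\Phi(c\lambda_b-z_\alpha)$, with
$$\lambda_b=v_b^{-1}(Lb)^{-1/2}\,\mathsf E\Big\{V\sum_is(Z_i)\Big\}.$$
By Theorem 2, $\lambda_b\to L^{-1/2}\mathsf E\{f(Z)s(Z)\}$. Without noise, this limit is $\mathsf Ef(Z+\kappa)$.

**(Optimal score)** Let $R_g(u,v)=h(u)^{\sf T}h(v)$. The Hermite component of $s$ of degree $j$ has squared norm $(\mathsf E\kappa^j)^2\iint R_g^j/j!$. Take $f$ to be the normalized sum of the components with $d<j\le d'$. Then $L^{-1/2}\mathsf E(fs)\to\mathcal I(R_g)^{1/2}$ as $d'\to\infty$. This completes the proof of Theorem 3.

Under noise, the $h_r$ are orthonormal in $H_0^1(0,L)$ for the squared norm $\int(h^2+h'^2)$. So $R_g$ is the reproducing kernel of their span. By simultaneous diagonalization, every finite-dimensional space of smooth compactly supported functions is such a span.

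Let these spaces increase to a dense subspace. Then $R_g$ converges pointwise and boundedly to the reproducing kernel $r_L^-$ of $H_0^1(0,L)$. Now apply (S1). ∎

### S1.4 The power envelope

*Proof of Theorem 4 and of its version under noise.* Put $d=3m$. Measure time in units of $1/\nu$ and prices in units of $\nu^{-1/2}$. Jumps then have size $\kappa\sigma$ and rate $\eta_0=c\nu^{-1/2}$. Observations are spaced $\Delta=\nu/M$ apart.

There are $n=\lfloor M/k\rfloor\sim\nu/L$ complete cells. We also write $L$ for their length $k\Delta$, which tends to $L$. The last incomplete cell will be left unperturbed, and it has no jump with probability tending to one.

**Step 1: Reduction to cells.** Under noise, take $\varepsilon_i$ i.i.d. $\mathrm N(0,\omega^2)$. Reveal the noise at the cell endpoints, and subtract it. In all models below, the revealed variables are independent of the resulting cell data. So $\Psi$ becomes a randomized test based on the cells.

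When $\sigma\equiv1$ and $\mu\equiv0$, the returns of a cell have law $\mathrm N(0,\mathbf C)$, where
$$\mathbf C=\Delta I_k+\Delta^{-1}\mathcal L$$
and $\mathcal L$ is the Laplacian of the path with $k$ vertices. Without noise, $\mathbf C=1$. All densities and $L^2$ norms of cell functions refer to $\mathrm N(0,\mathbf C)$ unless stated otherwise.

Identify vectors $z\in\mathbb C^k$ with step functions on $[0,L]$, and put $\|z\|^2=\int|z|^2$. The matrix $\Delta\mathbf C^{-1}$ has eigenvectors $\cos\{\pi p(j-1/2)/k\}$ for $0\le p<k$. Its eigenvalues are
$$\{1+4\Delta^{-2}\sin^2(\pi p/2k)\}^{-1}\le(1+4p^2/L^2)^{-1}.$$
Hence the process $\xi$ of (F3) satisfies
$$\sup_M\mathsf E\exp(\|\xi\|^2/2)<\infty .\tag{S4}$$
Under noise, dominated convergence in the cosine series shows that its covariance kernel tends uniformly to $r_L^+$. Without noise, the kernel is identically one.

**Step 2: Three elementary perturbations.** Take $\rho=1/10$ and $\chi(x)=\sin(20x)/20$. Consider a subinterval of a cell that starts at $a$, and a smooth nonzero function $\psi\ge0$ supported inside it. On this subinterval, perturb $(\mu,\sigma)=(0,1)$ in one of the following ways.

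| Degree | Perturbation | $c(z)$ |
|---|---|---|
| 1 | $\mu_u=\vartheta\psi(u)$ | $\int\psi z$ |
| 2 | $\sigma_u=1+\chi\{\vartheta\psi(u)\}$ | $\int\psi z^2$ |
| 3 | $\sigma_u=1+\chi\{\vartheta\psi(u)(B_u-B_a)\}$ | $\rho\int\psi(u)z_u^2\int_a^uz_v\,dv\,du$ |

Apply $r\le m$ such perturbations on disjoint subintervals, with parameters $|\vartheta_l|\le1$. Integrating out $B'$ and the noise shows that the cell law has transform
$$\hat p_\vartheta(z)=\mathsf E\exp\Big[\int z\mu\,du+\rho\int z\sigma\,dB+\frac12\int z^2\{(1-\rho^2)\sigma^2-1\}du\Big].$$
Since $|\sigma-1|\le1/20$, the exponential has $L^2$ norm at most $C\exp(0.07\|z\|^2)$. Every $\vartheta$-derivative of the exponent has $L^p$ norms at most $C(1+\|z\|)^2$. Therefore, for each multi-index $\gamma$,
$$|\partial_\vartheta^\gamma\hat p_\vartheta(z)|\le C\exp(\|z\|^2/10).\tag{S5}$$

The transform factorizes over the subintervals, and each factor equals one at $\vartheta_l=0$. Its derivative there is the function $c(z)$ in the table. For the first two rows this is immediate.

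For the third row, write the factor as $\mathsf E[\mathcal E\exp\{\frac12\int z^2(\sigma^2-1)\}]$, where $\mathcal E$ is the stochastic exponential of $\int z\sigma\,dW$. We have $\mathsf E\mathcal E=1$ for all $\vartheta$. At $\vartheta=0$, also $\mathsf E\{\mathcal E(B_u-B_a)\}=\rho\int_a^uz$, which gives the formula. Thus
$$\partial_{\vartheta_1}\cdots\partial_{\vartheta_r}\hat p_\vartheta(z)\big|_{\vartheta=0}=\prod_{l=1}^rc_l(z).\tag{S6}$$

**Step 3: Imitating $3m$ moments.** Divide the cell into $R$ equal pieces, and each piece into $m$ equal subintervals. Every $j\in\{2,\dots,3m\}$ is a sum of at most $m$ twos and threes. For each piece and each such $j$, fix a *pattern* of perturbations on that piece whose degrees sum to $j$. For $j=1$, use one drift perturbation.

For a pattern of degree $j$, the ratio $\prod_lc_l(z)/c_l(1)$ is a weighted average of products of $j$ values of $z$ on its piece. Define functions $s_R$ and $s$ of the cell data through their transforms:
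$$\hat s_R(z)=\frac LR\sum_{\text{patterns}}\frac{\mathsf E\kappa^j}{j!}\prod_l\frac{c_l(z)}{c_l(1)},\qquad\hat s(z)=\int_0^L(\mathsf Ee^{\kappa z_u}-1)\,du .$$
The covariance of $\xi$ converges uniformly to a continuous kernel. As $R\to\infty$, $\hat s_R(\xi)$ therefore approximates in $L^2$ the terms of degree at most $d$ in $\hat s(\xi)$. Terms of different degrees are orthogonal, and $\mathsf E\,\xi_u^j\bar\xi_v^j=j!(\mathsf E\,\xi_u\bar\xi_v)^j$. By (F3),
$$\lim_{R\to\infty}\limsup_{M\to\infty}L^{-1}\|s-s_R\|_2^2=\begin{cases}I_d&\text{without noise},\\ \mathcal I(r_L^+)&\text{with noise}.\end{cases}\tag{S7}$$

Fix $R$ and $\lambda\ge1$, and put $\delta=\lambda\nu^{-H}$. Define the *base model* by drawing a label independently for each cell:

- With probability $1/2$, leave the cell unperturbed.
- Otherwise, choose a pattern uniformly and give its parameters independent random signs. Volatility parameters have modulus $\delta$, and the drift parameter has modulus $\lambda\nu^{-1/2}\le\delta$.

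Let $p$ be the resulting cell density. By the symmetry of the signs, (S4), (S5) and (F3),
$$p\ge1/2,\qquad\|p-1\|_2=O(\delta^2).\tag{S8}$$

Assign weight $w=0$ to the unperturbed label. To every other label assign
$$w=2dL\,\frac{\mathsf E\kappa^j}{j!}\prod_l\frac1{\vartheta_l\,c_l(1)} .$$
Then $w$ has mean zero, and
$$|w|\le C(\delta^{-m}+\nu^{1/2}/\lambda)\tag{S9}$$
for large $M$, with $C$ independent of $\lambda$.

Let $q$ be the average of $w\,p_\vartheta$ over the label. Each pattern has probability $1/(2dR)$. Averaging $\hat p_\vartheta/\prod_l\vartheta_l$ over the signs gives a central difference quotient for the derivative (S6). By (S4), (S5) and (F3),
$$\|q-s_R\|_2\to0.\tag{S10}$$

**Step 4: Membership of the null class.** Draw the labels using uniform variables in $\mathcal F_0$. We will also let the label probabilities depend on cell data observed a fixed calendar time earlier. All such models lie in one class $\mathcal P_H(K)$ for large $M$, where $K$ depends on $L$, $R$, $\lambda$ and the delay.

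Indeed, in calendar units the drift is bounded by $C\lambda$, and
$$\|\sigma_s-\sigma_t\|_p\le C\delta\min\{1,(\nu|s-t|)^{1/2}\}\le C|s-t|^H .$$
When $s-t$ is less than the delay, the label at time $s$ is $\mathcal F_t$-measurable. Then $\mu_s\in\Pi_0(t)$, and $\sigma_s=1+\chi(U+U')$, where $U$ is $\mathcal F_t$-measurable, $U'\in\Pi_1(t)$ and $\|U'\|_p\le C(s-t)^H$. Taylor expansion of $\chi$ about $U$ verifies item 3 of Assumption 1.

The base model is nearly Brownian, because $\|\sigma_t-1\|_2\le C\delta$.

**Step 5: The limit experiment.** Add the jumps to the base model. Some cell contains three or more jumps with probability $O(n\eta_0^3)=o(1)$. We may thus condition each cell to contain at most two. Let $p^1$ be the resulting density.

A jump at $u$ inserts the factor $e^{\kappa\sigma_uz_u}$ in the expectation defining $\hat p_\vartheta$. The bound (S5) persists with an extra factor $e^{C|z_u|}$. Expanding in the number of jumps, and using (S4), the Cauchy–Schwarz inequality and (F3), gives
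$$\|(p^1-p)/\eta_0-s\|_2\to0.\tag{S11}$$
The same holds for the Brownian model, with $p=1$.

From now on, expectations refer to the base model. Let $u_i$ and $v_i$ be the values of $q/p$ and $(p^1-p)/(\eta_0p)$ on cell $i$. The pairs $(u_i,v_i)$ are i.i.d. and centered. Put
$$\Lambda_i=\prod_{l\le i}(1+\eta_0u_l),\qquad\Lambda^1=\prod_{l\le n}(1+\eta_0v_l).$$
The variable $\Lambda^1$ is the likelihood ratio of the alternative. The variable $\Lambda_n$ need not be nonnegative.

The function $s_R$ is a polynomial of bounded degree and norm. The function $1+s/L$ is an average of Gaussian likelihood ratios with bounded shifts. Both have bounded fourth moments. Together with (S8), (S10) and (S11), this gives the Lindeberg condition for $(u_i,v_i)$. It also shows that their covariance matrix differs from that of $(s_R,s)$ by $o(1)$.

Pass to a subsequence along which this matrix converges. Since $n\eta_0^2\to c^2/L$, the usual expansion of the logarithms shows that $(\Lambda_n,\Lambda^1)$ converges in law to the likelihood ratios of two Gaussian shifts. The distance between the shifts is
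$$\tau=cL^{-1/2}\lim\|s-s_R\|_2 .$$
Both variables are bounded in $L^2$. For each $x\ge0$,
$$\mathsf E\Psi_M\Lambda^1\le\mathsf E(\Lambda^1-x\Lambda_n)^++x\,\mathsf E\Psi_M\Lambda_n .$$
Step 6 will show that
$$\mathsf E\Psi_M\Lambda_n\to\alpha.\tag{S12}$$
Taking limits and minimizing over $x$ then gives the Neyman–Pearson bound
$$\limsup\mathsf E\Psi_M\Lambda^1\le\Phi(\tau-z_\alpha).\tag{S13}$$

**Step 6: Proof of (S12).** Suppose first that $Hm\le1/2$. By (S9), $|\eta_0w|\le1$ if $\lambda$ is a large enough constant. Multiplying the label probabilities by $1+\eta_0w$ defines a null model with likelihood ratio $\Lambda_n$. So (3) gives (S12).

Now suppose that $Hm>1/2$, and take $\lambda=1$. We start from the identity
$$\Lambda_n-1=\eta_0\sum_i\Lambda_{i-1}u_i.\tag{S14}$$
Fix $h\in(0,1)$. Let $\Lambda_i^h$ be $\Lambda_{(i-1-\lceil hn\rceil)^+}$ clipped to $[-1/h,1/h]$. We claim that
$$\lim_{h\to0}\limsup_{M\to\infty}\max_i\mathsf E(\Lambda_{i-1}-\Lambda_i^h)^2=0.\tag{S15}$$

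The delay contributes $O(h)$, since $(\Lambda_i)$ is a martingale with $\mathsf E\Lambda_i^2=(1+\eta_0^2\mathsf Eu_1^2)^i$. For the clipping, take any sequence of indices for which $i/n$ converges. Then $\Lambda_i$ converges in law to a lognormal variable, possibly degenerate, and $\mathsf E\Lambda_i^2$ converges to its second moment. Hence the $\Lambda_i^2$ are uniformly integrable, which proves (S15).

Let $\eta_1=a_0\nu^{-Hm}$. By (S9), we can choose the constant $a_0>0$ so that $|\eta_1w|\le h$. In cell $i$, multiply the label probabilities by $1+\eta_1\Lambda_i^hw$. By Step 4, this is a null model. Its likelihood ratio is
$$\Lambda_n^*=\prod_{i\le n}(1+\eta_1\Lambda_i^hu_i).$$
Since $n\eta_1^2\to0$, the partial products satisfy $\mathsf E(\Lambda_i^*-1)^2=O(n\eta_1^2)$. Therefore
$$\Lambda_n^*-1-\eta_1\sum_i\Lambda_i^hu_i=\eta_1\sum_i(\Lambda_{i-1}^*-1)\Lambda_i^hu_i$$
has $L^2$ norm $O(n\eta_1^2)$.

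Both this model and the base model are null models, so $|\mathsf E\Psi_M(\Lambda_n^*-1)|\le2\,\mathrm{Err}_M(K)$. Multiplying by $\eta_0/\eta_1$ gives
$$\Big|\mathsf E\Big(\Psi_M\,\eta_0\sum_i\Lambda_i^hu_i\Big)\Big|\le C\nu^{Hm-1/2}\,\mathrm{Err}_M(K)+C\nu^{1/2-Hm}.$$
The right side tends to zero by (3).

By (S14) and the orthogonality of martingale differences,
$$\mathsf E\Big(\Lambda_n-1-\eta_0\sum_i\Lambda_i^hu_i\Big)^2\le C\max_i\mathsf E(\Lambda_{i-1}-\Lambda_i^h)^2,$$
with $C$ independent of $h$. Let $M\to\infty$ and then $h\to0$. By (S15), $\mathsf E\Psi_M(\Lambda_n-1)\to0$. Since $\mathsf E\Psi_M\to\alpha$, (S12) follows.

**Step 7: Conclusion.** The base model is nearly Brownian, so (S13) bounds $\beta(\Psi)$. Let $R\to\infty$ and use (S7). Under noise, also let $L\to\infty$ and use (S1). This gives the stated envelope.

Finally, let $H>1/4$. By (S8) and (S11), the $\chi^2$ divergence of $p^1$ from its Brownian counterpart is $O(\delta^4)+o(\eta_0^2)=o(1/n)$. The two alternatives are therefore asymptotically equal in total variation, and the bound also holds at $\sigma\equiv1$, $\mu\equiv0$. ∎

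*Proof of Corollary 1 and of its version under noise.* The stated $m$ satisfies
$$Hm-1/2<A\le H(m+1)-1/2 .$$
The left inequality and $A>0$ give (3), and hence the upper bound. The right inequality shows that the tests (2) with $d=3m$ have the required accuracy. Their guaranteed local powers approach the bound.

For $m=\lfloor1/(2H)\rfloor$, use $Hm\le1/2<H(m+1)$ in the same way. The last assertion follows because $I_d$ and $\tilde I_d$ tend to zero as $d\to\infty$. ∎

### S1.5 The Student-$t$ test

*Proof of Theorem 1.* Work under $\sigma\equiv1$, $\mu\equiv0$, and put $Z_i=M^{1/2}y_i$. The thresholds are inactive with probability tending to one. Ma and Chan (2026) show that $M^{1/2}\hat\theta/\sigma_g$ and $M^{1/2}\hat V$ converge to independent variables $Z_0\sim\mathrm N(0,1)$ and $U\sim\{\chi^2_{\ell-1}/(\ell-1)\}^{1/2}$.

Let $h(Z)$ be centered and square integrable. By the central limit theorem for finitely dependent sequences, $M^{-1/2}\sum_ih(Z_i)$ is asymptotically jointly normal with $\hat\theta$ and the $Q_k$, after centering and scaling. Its limiting covariance with $Q_k$ does not depend on $k$, so its limit is independent of $U$, jointly with $Z_0$. Its covariance with $Z_0$ is
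$$\lambda(h)=\sigma_g^{-1}\mathsf E\{(Z^2-2|Z|/\mu_1)h(Z)\}.$$
Item 2 follows from the Brownian case of (S11) and Le Cam's third lemma, with $h(x)=\mathsf Ee^{\kappa x-\kappa^2/2}-1$.

For item 1, take $\sigma_t^2=1\pm\delta\psi(Mt-i+1)$ on the $i$th sampling interval, with independent signs in $\mathcal F_0$. Here $\delta=M^{-H}$, and $\psi$ is smooth, compactly supported in $(0,1)$ and has integral one. For large $M$, this model lies in a fixed $\mathcal P_H(K)$.

The $Z_i$ are then i.i.d., with density ratio $1+\delta^2\mathrm{He}_4/8+O(\delta^4)$ in $L^2$. Also $\lambda(\mathrm{He}_4)=2/\sigma_g$.

If $H>1/4$, the joint likelihood ratio is $1+(\delta^2/8)\sum_i\mathrm{He}_4(Z_i)+o(\delta^2M^{1/2})$ in $L^2$. The rejection probabilities of the two null models thus differ by
$$M^{1/2-2H}\Big\{\frac{\mathsf E\phi_1(t_{\ell-1,\alpha}U)}{4\sigma_g}+o(1)\Big\}.$$
At least one of them differs from $\alpha$ by half this amount.

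If $H=1/4$, Le Cam's third lemma gives a noncentral $t_{\ell-1}$ limit with noncentrality $1/(4\sigma_g)$, so the limiting size exceeds $\alpha$. For $H<1/4$, use $\mathcal P_{1/4}(K)\subset\mathcal P_H(K)$. ∎
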